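# Semidefinite Models of Rational Pareto Sets with Two or Three Criteria: A Fourth-Root Bound and an Equivalence with Circuit Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a convex polyhedral problem with two or three criteria whose $n$ efficient extreme points have rational coordinates of $B$ bits. We prove that its Pareto set is reproduced exactly by a semidefinite program of order $n^{1/4}B^{O(1)}$. The same bound holds for the positive semidefinite rank of rational polygons and three-dimensional polytopes. For coordinates of $O(\log n)$ bits, it matches the worst-case lower bound of Briët, Dadush and Pokutta up to logarithmic factors. We also prove that, up to polynomials involving $B$, the least order of such a program is equivalent to the Boolean circuit size of weighted-sum optimization. These are existence results, and the programs may have real coefficients.

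**Keywords:** Pareto Set, Criterion Space, Weighted-Sum, Semidefinite Lift, Positive Semidefinite Rank, Circuit Complexity

## 1. Introduction

The response of a producer to a pollution tax is governed by the Pareto set of cost and emissions. Dubeau and Ntigura Habingabwa [1] use this fact to study pig diets. They list the $L+1$ efficient extreme points of a bicriteria linear program with at most $2L+3$ weighted-sum calls, and they propose three criteria as the next case.

Such a list can be exponentially long. A regulator who wants to place the producer's options inside a larger convex program needs a shorter exact description. How much shorter than the list can it always be made? Does a fast weighted-sum solver guarantee a short one? For two or three criteria and $n$ extreme points with $B$-bit rational coordinates, we prove the following.

- **(A)** There is always an exact semidefinite model of order $n^{1/4}B^{O(1)}$. The exponent $1/4$ cannot be lowered.
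- **(B)** A weighted-sum solver with $s$ Boolean gates gives an exact model of order $(s+B)^{O(1)}$. Conversely, a model of order $r$ gives a solver with $(r+B)^{O(1)}$ gates.

Section 2 defines models and solvers. Section 3 encodes the Pareto set by a saddle function and divides its domain into boxes. Section 4 turns these boxes into a semidefinite factorization and bounds its order.

Earlier work concerns lifts of polygons. Regular $n$-gons have linear lifts of size $O(\log n)$ [2] [3]. Shitov [4] proved $O(n^{2/3})$ for all $n$-gons, and Kwan, Sauermann and Zhao [5] proved $O(\sqrt n)$ for inscribed ones. Some polygons with $O(\log n)$-bit integer vertices need linear lifts of size $\Omega(\sqrt{n/\log n})$ [3]. For semidefinite lifts the lower bounds are $\Omega(n^{1/4})$ for generic polygons [6] and $\Omega((n/\log n)^{1/4})$ for such integer polygons [7]. Briët, Dadush and Pokutta [7] ask whether their bound is tight. Result (A) shows that it is, up to logarithmic factors, whenever $B$ is polylogarithmic in $n$. It does not cover arbitrary real coordinates.

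In high dimension, fast optimization does not imply a small linear lift [8], although it gives a Minkowski difference of two polytopes with small lifts [9]. Result (B) describes the set itself. Our use of Hamming distance matrices follows Hrubeš [10], and the halving of a table index in Theorem 4.3 follows Hrubeš and Talebanfard [11]. Tracking a computation through its low-degree extension comes from no-signaling proofs [12] [13], where the resulting linear programs have quasi-polynomial size. We combine it with the classical expander walk estimate [14].

Finally, Section 5 proves the converse parts of (A) and (B) and applies (B) to discrete problems with two taxes.

## 2. Multicriteria Problems and Their Models

Let $p\in\{2,3\}$ and $\mathcal K=\operatorname{conv}V+\mathbb R^p_+$, where $V$ is the set of the $n$ extreme points of $\mathcal K$. Their coordinates have *$B$ bits*, meaning that numerators and denominators are at most $2^B$ in absolute value, with $B\ge2$. The minimal points of $\mathcal K$ form the Pareto set.

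Let $\mathcal S$ be an affine section of the cone of positive semidefinite $r\times r$ matrices, and let $C$ be an affine map. The pair $(\mathcal S,C)$ is a *model of order $r$* of $\mathcal K$ if $C\mathcal S+\mathbb R^p_+=\mathcal K$. It is a *lift* of a polytope $P$ if $C\mathcal S=P$.

A *solver* is a Boolean circuit of fan-in two. It receives nonnegative integer weights $w$ of $c_0B$ bits and returns a $B$-bit point of $\mathcal K$ minimizing $w\cdot z$. For a polytope, the weights may have either sign. We choose the absolute constant $c_0$ so that, by Frank and Tardos [15], any rational weights can be replaced in polynomial time by weights of this length that order all $B$-bit points in the same way.

A matrix $Z$ on $X\times Y$ has a *factorization of order $r$* if $Z(x,y)=\operatorname{tr}(U_xV_y)$ with positive semidefinite $r\times r$ matrices. We use three known results.

1. A polytope of positive dimension has a lift of order $r$ if and only if its vertex–facet slack matrix has a factorization of order $r$ [16] [17].
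2. If the entries are at most $c$, the factors can be taken of operator norm at most $\sqrt{cr}$ [7, Theorem 6].
3. Optimization and separation are polynomially equivalent for rational polyhedra of known facet complexity. Weak separation gives weak optimization in polynomial time for convex bodies with known inner and outer radii [18].

The polytope $P=\mathcal K\cap\{z:z_i\le2^{B+1}\}$ has $O(n)$ vertices of $O(B)$ bits. A lift of $P$ is a model of $\mathcal K$. By result 3, a solver for $\mathcal K$ gives one for $P$ with polynomial overhead. A polygon can be replaced by a prism over it. After scaling, it therefore suffices to treat a three-dimensional polytope $P\subset[0,1]^3$ with $n$ vertices, and hence at most $2n$ facets.

## 3. Structure of the Pareto Set

### 3.1. A Saddle Function

The symmetries of the cube divide the facets into at most 48 classes, whose slacks can be factored separately. After applying a symmetry, each facet $y$ in a given class $Y$ has the form
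$$w_1z_1+w_2z_2+z_3\ge\omega,\qquad w_1,w_2\in[0,1].$$
Enlarge $B$ by a constant factor so that these coefficients and the vertices $x\in X$ have $B$ bits. For $(\xi,\eta)\in\mathbb R^2$, put
$$g(\xi,\eta)=\min_{z\in P}\bigl(z_3+\eta z_2+|z_1-\xi|\bigr).$$
This function is convex in $\xi$, concave in $\eta$, and 1-Lipschitz in each variable.

Set $a_x(\eta)=x_3+\eta x_2$ and $b_y(\xi)=\omega-w_1\xi$. The slack matrix is
$$S(x,y)=a_x(w_2)-b_y(x_1).$$
The gaps
$$\gamma_x(\eta)=a_x(\eta)-g(x_1,\eta),\qquad \gamma_y(\xi)=g(\xi,w_2)-b_y(\xi)$$
are convex and nonnegative on $\mathbb R$, and at most 6 on $[0,2]$. Exchanging the variables and negating $g$ exchanges the roles of vertices and facets. We therefore prove symmetric statements only once.

### 3.2. Geometric Structure

For $u=(\xi,\eta)$ and $h\ge0$, define
$$\Delta_1(u,h)=g(\xi+h,\eta)+g(\xi-h,\eta)-2g(u),$$
$$\Delta_2(u,h)=2g(u)-g(\xi,\eta+h)-g(\xi,\eta-h).$$
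Both are convex in $h$ and lie in $[0,2h]$. Expanding the terms gives
$$\sum_\pm\Delta_1((\xi,\eta\pm h'),h)+\sum_\pm\Delta_2((\xi\pm h,\eta),h')=2\Delta_1(u,h)+2\Delta_2(u,h').\tag{1}$$
Let $\rho_i(u,\tau)=\max\{h\le2^{10}:\Delta_i(u,h)\le\tau\}$. By convexity,
$$\rho_i(u,\tau)\le\rho_i(u,c\tau)\le c\rho_i(u,\tau)\qquad(c\ge1).\tag{2}$$

**Theorem 3.1.** *If $|u_i'-u_i|\le\rho_i(u,\tau)/32$ for $i=1,2$, then $\rho_i(u',\tau)$ and $\rho_i(u,\tau)$ differ by a factor at most 16.*

*Proof.* Consider the rectangle with center $u$ and half-sides $\rho_i(u,\tau)$. By (1), each of its horizontal or vertical sections has full midpoint second difference at most $4\tau$. By convexity or concavity, the section lies on one side of its chord and within $4\tau$ of it. All second differences inside the rectangle are therefore at most $8\tau$.

For $u'$ in the half-size rectangle, (2) gives $\rho_i(u',\tau)\ge\rho_i(u,\tau)/16$. Under the hypothesis, $u$ then lies in the half-size rectangle of $u'$, which gives the reverse bound. ∎

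Put $\tau_k=2^{11-k}$. The only *box* of level 0 is $[0,2)^2$. A box $e=I_e\times J_e$ of level $k$, with center $u_0$ and side lengths $\ell_1,\ell_2$, is divided into equal half-open children. Their $i$th side length is the largest power of two not exceeding
$$\min\{\ell_i,\ 2^{-9}\rho_i(u_0,\tau_{k+1})\}.$$

**Theorem 3.2.** *At every point $u$ of a closed box of level $k$,*
$$2^{-14}\rho_i(u,\tau_k)\le\ell_i\le2^{-5}\rho_i(u,\tau_k).\tag{3}$$
*Each side is divided into at most 64 parts.*

*Proof.* At level 0 we have $\rho_i=2^{10}$. If (3) holds at level $k$, then $\ell_i\le2^{-4}\rho_i(u_0,\tau_{k+1})$ by (2). Hence Theorem 3.1 applies throughout the box with $\tau=\tau_{k+1}$, and gives the new upper bound. An unchanged side keeps its lower bound. A shortened side exceeds $2^{-10}\rho_i(u_0,\tau_{k+1})$, which gives the remaining claims. ∎

In particular $\ell_i\ge2^{-4-k}$, and each section of $g$ over the box is within $\tau_k$ of its chord. The horizontal and vertical errors have opposite signs. So the bilinear function $g_e$ interpolating $g$ at the corners satisfies $|g-g_e|\le\tau_k$ on the closed box.

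The next estimate is a local analogue of Dudley's approximation bound [19].

**Theorem 3.3.** *A box of level $l$ contains $O((d+1)2^d)$ boxes of level $l+d$.*

*Proof.* Write the box as $I\times J$ and evaluate the radii at $\tau_{l+d}$. By (3), the count is $O(\iint(\rho_1\rho_2)^{-1})$.

Fix $\eta\in J$, and let the measure $\nu$ be the second derivative of $g(\cdot,\eta)$. Then
$$\Delta_1((\xi,\eta),h)=\int(h-|\zeta-\xi|)_+\,d\nu(\zeta).$$
Taking the center of $I$ and $h=32|I|$ gives $\nu(3I)\le\tau_l/|I|$, where $3I$ is the concentric tripled interval. For $h\le|I|$, the integral of $\Delta_1$ over $\xi\in I$ is thus at most $h^2\tau_l/|I|$.

Wherever $\rho_1\le h$, we have $\Delta_1\ge\tau_{l+d}$. That set therefore has length at most $h^22^d/|I|$. Since $\rho_1\ge2^{-d}|I|$, summing over dyadic values of $h$ gives
$$\int_I\rho_1^{-2}\,d\xi\le5(d+1)2^d/|I|.$$
The symmetric estimate and the Cauchy–Schwarz inequality finish the proof. ∎

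### 3.3. Boxes Attached to Vertices and Facets

Write the corners of a box as $(\xi_i,\eta_j)$, with $i,j\in\{0,1\}$. If $x_1\in I_e$, let $\lambda$ be its barycentric coordinates in $I_e$, and put
$$\alpha_j=a_x(\eta_j)-g_e(x_1,\eta_j).$$
If $w_2\in J_f$ for a possibly different box $f$, let $\mu$ be its barycentric coordinates in $J_f$. Using the corners of $f$, put
$$\beta_i=g_f(\xi_i,w_2)-b_y(\xi_i).$$
Define $D(e,f)=\lambda\cdot\beta+\alpha\cdot\mu$. When $e=f$, this is $S(x,y)$.

Call a box $e$ of level $k$ *near* $x$ if $\min_j\alpha_j\le2\tau_k$. The *list* of $x$ at level 0 consists of the initial box. Its list at level $k+1$ consists of those children of its listed near boxes that meet the line $\xi=x_1$. Define the lists of $y$ symmetrically.

**Theorem 3.4.** *Let $Q$ be the smallest closed interval containing the sides $J_e$ in the level-$k$ list of $x$. Then $\gamma_x\le14\tau_k$ on $Q$, and each listed box satisfies*
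$$-\tau_k\le\alpha_j\le14\tau_k,\qquad |J_e|\ge2^{-19}\operatorname{dist}(\eta,\partial Q)\quad(\eta\in J_e).\tag{4}$$
*The list has $O(k+1)$ members.*

*Proof.* We have $\gamma_x(\eta_j)-\tau_k\le\alpha_j\le\gamma_x(\eta_j)$. A near box thus has $\gamma_x\le3\tau_k$ at one end of $J_e$. Nonnegativity of $\gamma_x$ and (3) give $\gamma_x\le7\tau_k$ at the other end, and hence on all of $J_e$. Apply this to the parents of the listed boxes and use convexity. This gives the bounds on $\gamma_x$ and $\alpha_j$, which are immediate at level 0.

Consequently,
$$\Delta_2((x_1,\eta),h)\le28\tau_k\quad\text{whenever }\eta\pm h\in Q.\tag{5}$$
Together with (2) and (3), this proves (4). The listed sides are disjoint, so their number is at most
$$\int_Q\frac{d\eta}{\max\{2^{-4-k},\,2^{-19}\operatorname{dist}(\eta,\partial Q)\}}=O(k+1).\qquad∎$$

The *name* of a box is the pair of binary expansions of its lower left corner, padded with zeros to a common length. Its *type* consists of its side lengths, those of its parent, and its position within the parent.

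For a listed box $e$, the vertex $x$ *marks* those digits of the second coordinate whose place value $v\ge|J_e|$ satisfies
$$v\le2^{34}|J_e|\quad\text{or}\quad |Q|/8\le v\le2|Q|.$$
A facet marks digits of the first coordinate in the same way. For boxes $e$ and $f$ listed at the same level by $x$ and $y$, put $T_0(e,f)=1$ if their types agree and their names agree at all the marked digits. Otherwise put $T_0(e,f)=0$. Only a bounded number of digits are compared.

**Theorem 3.5.** *Fix $x,y$ and a level. If two distinct listed pairs satisfy $T_0(e,f)=T_0(\tilde e,\tilde f)=1$, then the names of $\tilde e$ and $\tilde f$ differ at a digit marked for $e$ or for $f$.*

*Proof.* Suppose they do not. Write $\operatorname{asp}(e)=|J_e|/|I_e|$. We claim that $\tilde e\ne e$ implies $\operatorname{asp}(\tilde e)>\operatorname{asp}(e)$.

Let $\eta_0$ be the lower end of $J_e$. Let $\eta\in J_{\tilde e}$ have the same relative position as $w_2$ has in $J_{\tilde f}$. The numbers $\eta$, $w_2$ and $\eta_0$ agree at all digits marked for $e$, while $\eta\notin J_e$.

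Put $h=|\eta-\eta_0|\le|Q|$. The first group of marked digits forces $h>2^{34}|J_e|$. The second puts $\eta$ and $\eta_0$ in a common dyadic interval whose length is the least place value in that group. This length cannot be $|J_e|$, so $h<|Q|/4$.

By (4), $\eta_0$ is at distance less than $h$ from an end of $Q$. Thus $\eta$ lies on the side away from that end, and $\operatorname{dist}(\eta,\partial Q)\ge h$. A second use of (4) gives $|J_{\tilde e}|>2^{15}|J_e|$.

With $\rho=\rho_1((x_1,\eta),\tau_k)$, relations (1) and (5) give $\Delta_1((x_1,\eta_0),\rho)\le58\tau_k$. Hence, by (2) and (3),
$$|I_e|\ge2^{-20}\rho\ge2^{-15}|I_{\tilde e}|.$$
This proves the claim.

Symmetrically, $\tilde f\ne f$ implies $\operatorname{asp}(\tilde f)<\operatorname{asp}(f)$. Since the aspects agree within each pair, both $\tilde e=e$ and $\tilde f=f$ follow, a contradiction. ∎

### 3.4. Passing to Smaller Boxes

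Let $e'$ be a rectangle in the closure of a level-$k$ box $e$, with $x_1$ in its horizontal side. On a side of length zero, use the barycentric coordinates $(1,0)$.

Let the columns of the $2\times2$ matrices $L_e$ and $M_e$ give the barycentric coordinates in $I_e$ and $J_e$ of the ends of the sides of $e'$. Let $\Gamma_e$ contain the values of $g-g_e$ at the corners of $e'$, which are bounded by $\tau_k$. Define the corresponding matrices for $f'$ inside $f$. Then
$$\lambda=L_e\lambda',\quad\mu=M_f\mu',\quad\alpha'=M_e^{\mathsf T}\alpha-\Gamma_e^{\mathsf T}\lambda',\quad\beta'=L_f^{\mathsf T}\beta+\Gamma_f\mu'.$$
It follows that
$$D(e,f)-D(e',f')=\lambda'^{\mathsf T}(L_e-L_f)^{\mathsf T}\beta+\alpha^{\mathsf T}(M_f-M_e)\mu'+\lambda'^{\mathsf T}(\Gamma_e-\Gamma_f)\mu'.\tag{6}$$

Call a side *short* if its length is below $2^{-2B}$. It then contains at most one rational with denominator at most $2^B$. Call $e$ *proper* if each of its short sides contains one. In that case, form the closed rectangle $e^*$ by shrinking each short side to this rational.

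**Theorem 3.6.** *There is a level $m=O(B)$ at which $g$ is affine on each edge of $e^*$, for every proper box $e$.*

*Proof.* An edge of positive length has length at least $2^{-2B}$, and its fixed coordinate has $O(B)$ bits.

For fixed $\eta$, the function $g$ is piecewise linear. Its slopes are $\pm1$ or slopes between points $(x_1,x_3+\eta x_2)$ with $x\in X$. For fixed $\xi$, its slopes are second coordinates of vertices of $P\cap\{z_1\le\xi\}$ or $P\cap\{z_1\ge\xi\}$. All these slopes have $O(B)$ bits.

A breakpoint $u$ on the edge would therefore give $\Delta_i(u,\ell_i)\ge2^{-O(B)}$. This contradicts (3) when $m$ is a sufficiently large multiple of $B$. ∎

We fix this $m$. Names now have $O(B)$ digits.

## 4. Construction of the Model

### 4.1. Preliminaries

Products of matrices indexed by pairs are entrywise, and $[\cdot]$ denotes an indicator. We write $Z\preceq Z'$ if $Z'-Z$ has a factorization of the order specified in the statement being proved. The notation $|Z|\preceq Z'$ means both $Z\preceq Z'$ and $-Z\preceq Z'$.

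We use the following elementary rules.

- Orders add under sums and chaining, and multiply under products.
- The square of a matrix of rank $r$ has order at most $r$. So does a nonnegative matrix with at most $r$ distinct rows, or at most $r$ distinct columns.
- An inequality may be proved separately on the *blocks* $X'\times Y'$ of a partition, and the orders add.
- If $|Z_i|\preceq Z_i'$ for $i=1,2$, then $|Z_1Z_2|\preceq Z_1'Z_2'$. This follows by expanding the products $(Z_1'\pm Z_1)(Z_2'\pm Z_2)$.

Let $H$ denote Hamming distance.

**Theorem 4.1.** *For each integer $\nu\ge4$ there is a family of $\nu^{O(1)}$ linear maps $h$ over a prime field, each taking $\nu^{O(1)}$ values, with the following property. For $z,z'\in\{0,1\}^\nu$, the matrix $E(z,z')=\Pr_h[h(z)=h(z')]$ satisfies*
$$0\preceq E\preceq1,\qquad[z_a\ne z_a']E\preceq\nu^{-1}[z_a\ne z_a']\tag{7}$$
*for every position $a$, with order $\nu^{O(1)}$.*

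*Proof.* Put
$$\ell=\lceil\log_2\nu\rceil,\quad b=\lceil\sqrt\ell\rceil,\quad d=\lceil\ell/\log_2b\rceil,\quad\kappa=\lceil2\ell/\log_2\ell\rceil.$$
Choose a prime $q$ between $2\ell db$ and $4\ell db$. Then $q^b$, $q^d$ and $q^\kappa$ are all $\nu^{O(1)}$.

Place $z$ on the grid $\{0,\dots,b-1\}^d$, padded with zeros. Extend it to a polynomial $\hat z$ over $\mathbb F_q$ of degree below $b$ in each variable. Put $\chi(c)=[\hat z(c)=\hat z'(c)]$ for $c\in\mathbb F_q^d$.

We work on the two blocks where $z_a\ne z'_a$, so that $\chi(a)=0$. The mean of $\chi$ on an axis-parallel line through $c$ is at most $\chi(c)+b/q$. This inequality has order at most $q^b$, because it depends on $z$ only through the restriction of $\hat z$ to the line. Randomizing the coordinates of $a$ one at a time gives
$$\bar\chi\preceq db/q\le1/(2\ell),$$
where a bar denotes the mean over $\mathbb F_q^d$.

Take a regular graph on $\mathbb F_q^d$ of degree $\ell^{O(1)}$ whose walk matrix $G$ has all nontrivial eigenvalues of square at most $1/(2\ell)$. A power of a constant-degree expander will do [14]. Let $h(z)$ be the values of $\hat z$ along a walk with $\kappa$ vertices. The family and its range have polynomial size, which gives the first part of (7).

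Define $v_1=\chi$ and $v_{i+1}(c)=\chi(c)(Gv_i)(c)$. Then $E=\bar v_\kappa$. As a matrix in $(z,z')$, each $v_i(c)$ has rank $\nu^{O(1)}$. With the mean-square norm,
$$\|v_{i+1}\|^2\preceq\|Gv_i\|^2\preceq\bar v_i^{\,2}+\frac{\|v_i\|^2}{2\ell}\preceq\Bigl(\bar\chi+\frac1{2\ell}\Bigr)\|v_i\|^2\preceq\frac{\|v_i\|^2}{\ell}.$$
The second difference is a sum of squares by the spectral theorem. The third is a sum of squares by Lagrange's identity, since $v_i=\chi v_i$. Every step has polynomial order, and the orders add along the chain.

Thus $\|v_\kappa\|^2\preceq\ell^{-\kappa}\le\nu^{-2}$. Finally, $2E/\nu\preceq\nu^{-2}+\|v_\kappa\|^2\preceq2\nu^{-2}$. ∎

**Theorem 4.2.** *If a bit $\psi(z)$ is computed by a circuit with $s$ nodes, inputs included, then $[\psi(z)\ne\psi(z')]\preceq6H(z,z')$ with order $s^{O(1)}$.*

*Proof.* Number the nodes topologically, and let $d_i$ indicate that node $i$ differs between the two computations. Take $\nu=4s$. Let $F_i$ be $1-E$ evaluated on the first $i$ node values, padded with zeros. By (7), $d_a\preceq2F_i$ for $a\le i$.

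At an input node, $F_{i+1}\preceq F_i+d_{i+1}$. At a gate with inputs $a,b$, hash values that agreed can become different only if $d_a+d_b\ge1$. For each hash, this statement involves only its value and two bits on each side. Hence
$$F_{i+1}\preceq F_i+(1-F_i)(d_a+d_b)\preceq F_i+\frac{d_a+d_b}{4s}\preceq(1+1/s)F_i.$$
Therefore $F_s\preceq3H$, and every node satisfies $d_a\preceq6H$. ∎

For an arbitrary table we obtain the fourth root of its size, provided that some digits receive extra weight.

**Theorem 4.3.** *Let $\mathcal W\subset\{0,1\}^\nu$ have at most $N^4$ elements, with $N\ge2$. Let $\pi$ be a coordinate projection whose fibers in $\mathcal W$ have at most $N$ elements. Then every $\psi:\mathcal W\to\{0,1\}$ satisfies*
$$[\psi(z)\ne\psi(z')]\preceq O(\log N)\bigl(H(z,z')+N\,H(\pi z,\pi z')\bigr)$$
*with order $N\nu^{O(1)}$.*

*Proof.* First consider a table $F:\{1,\dots,N\}^4\to[0,1]$, and put $d_i=[u_i\ne u_i']$. For fixed $u$, define
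$$A_{ab}=F(u)-F(u_1,u_2,a,b),\qquad\tilde A_{ab}=A_{ab}-A_{au_4}-A_{u_3b}.$$
At $(a,b)=(u_3',u_4')$, we have $|A_{au_4}|\preceq d_3$ and $|A_{u_3b}|\preceq d_4$, each with order $N$.

The matrix $\tilde A$ vanishes in row $u_3$ and column $u_4$. Choose signs $\epsilon_{ab}$, independent of $u$, such that $\hat A=(\epsilon_{ab}\tilde A_{ab})$ has squared operator norm at most $cN$ for every $u$. Random signs work for a large absolute constant $c$, by Hoeffding's inequality and a union bound over $u$ and two $1/4$-nets of size $9^N$.

Write $\mathbf e_a$ for the unit vectors and $\Pi_a=I-\mathbf e_a\mathbf e_a^{\mathsf T}$. The matrices
$$\begin{pmatrix}cN\,\Pi_{u_3}&\pm\hat A\\ \pm\hat A^{\mathsf T}&\Pi_{u_4}\end{pmatrix}$$
are positive semidefinite. Their quadratic forms at $(\mathbf e_a,\epsilon_{ab}\mathbf e_b)$ equal $cNd_3+d_4\pm2\tilde A_{ab}$. This gives factorizations of order $2N$.

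Treat $F(u_1,u_2,u_3',u_4')-F(u')$ in the same way, with the two sides exchanged. Altogether, with order $O(N)$,
$$|F(u)-F(u')|\preceq O(1)\bigl(d_4+N(d_1+d_2+d_3)\bigr).\tag{8}$$

Now take a power of two $N'\in[8N,16N)$. Choose independent random $\mathbb F_2$-linear maps into a space of size $N'$. Three of them, $u_1,u_2,u_3$, act on $\pi z$, and the fourth, $u_4$, acts on $z$. A given $z\in\mathcal W$ shares its address $u(z)$ with another element with probability at most $N/N'+(N/N')^4<1/7$. Hence there are $O(\nu)$ choices of addresses such that each $z$ is alone in at least half of them.

For each choice, store $\psi(z)$ at the unshared addresses and zero elsewhere. The average stored value at $z$ is at least $1/2$ if $\psi(z)=1$, and is zero otherwise. Apply (8) with $N'$ in place of $N$, and average on each block where the values of $\psi$ differ.

It remains to bound the $d_i$. With order $N'$, each is bounded by the sum of the disagreement indicators of its $\log_2N'$ parities. Adding one input at a time bounds each such indicator by the Hamming distance of its arguments, with order $O(\nu)$. ∎

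### 4.2. Algorithm

We treat two cases together.

- In case (A), put $t=B$ and let $j$ be the least integer with $2^{4j}\ge n$.
- In case (B), $P$ has a solver with $s$ gates. Put $t=s+B$ and $j=0$.

The following steps define the matrices from which the factorization is assembled.

**STEP 0.** Form the lists at levels $0,\dots,m$. For a box $e$ of level $k$, let $e^\uparrow$ be its ancestor at level $\max(k-j,0)$. This ancestor is listed whenever $e$ is.

**STEP 1.** Apply Theorem 4.1 to the names, padded to a length $\nu=t^{O(1)}$ chosen in Section 4.3. Put $\delta=1/\nu$. For listed pairs, define
$$T(e,f)=T_0(e,f)\,T_0(e^\uparrow,f^\uparrow),\qquad W(e,f)=H(e,f)+2^jH(e^\uparrow,f^\uparrow).$$

**STEP 2.** Summing over the listed pairs of level $k$, form the following matrices on $X\times Y$:
$$\Phi_k=\sum TED,\qquad\theta_k=\sum TE,\qquad W_k=\sum TW,\qquad R_k=\sum T_0H.$$

**STEP 3.** For $k<m$, let $\sigma_k$ be the part of $\theta_k$ contributed by pairs in which at least one box is not near.

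We have $\Phi_0=S$, $\theta_0=1$ and $R_0=0$. The matrix $TE$ approximates the indicator of $e=f$. We will show that the terms $\sigma_k$ provide enough slack to absorb every error in this approximation.

### 4.3. Complexity

Inequalities in this section have order $2^jt^{O(1)}$. We call an inequality *light* if it has order $t^{O(1)}$. In every product, all factors but at most one are light.

Number the boxes in each list. A sum over listed pairs is then a sum of $O(B^2)$ matrices, with absent terms equal to zero. For each term, we can fix the types, subdivisions, nearness and marked positions of a bounded number of boxes, and then the digits in those positions. This gives a partition into $t^{O(1)}$ blocks. In particular, $0\preceq T\preceq T_0\preceq1$ is light.

Below, $K$ denotes a sufficiently large polynomial in $t$ that does not depend on $\delta$. We enlarge it finitely many times.

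The *discrete data* of a box are its subdivision, its type and the types of its ancestors. At level $m$ they also record which sides contain a rational with denominator at most $2^B$. The *numerical data* are the entries of $L_e$, $M_e$ and $\Gamma_e/\tau_k$, for each child position or, at level $m$, for $e^*$. Undefined entries are zero. All these data have $B^{O(1)}$ bits.

**Theorem 4.4.** *On blocks where $T(e,f)=1$, the following hold.*

1. *If a discrete datum has two fixed, different values on $e$ and $f$, or if a fixed digit of their names differs, then $1\preceq KW$.*
2. *Each numerical datum satisfies $|\psi(e)-\psi(f)|\preceq KW$.*
3. *$EW\preceq\delta W$, and this inequality is light.*

*Proof.* We first show that the disagreement indicator of each bit of the data is $\preceq KW$.

In case (B), result 3 of Section 2 evaluates $g$ by a circuit of size $t^{O(1)}$. Each subdivision needs a bounded number of evaluations. Descending from level 0 therefore computes all the data from the name, and Theorem 4.2 applies.

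In case (A), fix the side lengths of $e^\uparrow$, which are also those of $f^\uparrow$. Let $\mathcal W$ contain the names of all listed boxes of this level whose ancestors have these side lengths. Passing to the ancestor is a coordinate projection. There are $O(nB)$ names, and Theorem 3.3 bounds each fiber by $O((j+1)2^j)$. Since $j=O(B)$, Theorem 4.3 applies with $N=O(B2^j)$.

Statement 1 follows, the case of a digit being immediate.

For statement 2, rescale $\psi$ to $[0,1]$. Write it as $u/v$, where $u$ and $v$ are finite binary fractions with $1/2\le v<1$. Summing over their digits gives $|u-u'|\preceq KW$ and $|v-v'|\preceq KW$. Now apply the product rule to
$$\psi-\psi'=(u-u')/v+\psi'(v'-v)/v.$$

For statement 3, the two ancestors have equal side lengths. So $W$ is a nonnegative combination of disagreement indicators of digits of $e$ and $f$, and (7) applies. ∎

**Theorem 4.5.** *For $k<m$,*
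$$|\theta_k-\theta_{k+1}-\sigma_k|\preceq K\delta(W_k+W_{k+1}),\tag{9}$$
$$\Phi_k-\Phi_{k+1}\succeq\tau_k\sigma_k-K\delta\tau_k(W_k+W_{k+1}).\tag{10}$$
*Moreover, $\Phi_m\succeq-K\delta\tau_mW_m$.*

*Proof.* By (4), $|D|\preceq56\tau_k$ is light. Group the terms of level $k+1$ according to their parent pair $(e,f)$. There are three cases.

1) One of the two boxes is not near. Then there is no listed pair of children. If $e$ is not near,
$$D-\tau_k=\sum_i\lambda_i(\beta_i+\tau_k)+\sum_i(\alpha_i-2\tau_k)\mu_i\succeq0,$$
and the other possibility is symmetric. Thus $TED\succeq\tau_kTE$.

2) Both boxes are near, but their side lengths or subdivisions differ. Then no pair of children has equal types. Where $T=1$, the subdivisions differ, so Theorem 4.4 gives $TE\preceq KTEW\preceq K\delta TW$. It follows that $|TED|\preceq K\delta\tau_kTW$.

3) Both boxes are near, with equal side lengths and subdivisions. Exactly one listed pair of children $(e',f')$ has equal types. Its column is determined by $x$ and its row by $y$. We denote its quantities by primes.

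The same digits are appended to both names. Hence $H'=H$ and, by linearity of the hashes, $E'=E$. Therefore
$$TED-T'E'D'=E\bigl(TT'(D-D')+T(1-T')D-T'(1-T)D'\bigr).$$
Where $T=1$, formula (6) and Theorem 4.4 give $|D-D'|\preceq K\tau_kW$.

On a block where $T=1$ and $T'=0$, the failed test exhibits either a differing digit of the names or differing types of ancestors of $e$ and $f$, possibly of these boxes themselves. Thus $1\preceq KW$ there. Likewise, $1\preceq KW'$ where $T'=1$ and $T=0$. Statement 3 of Theorem 4.4 now gives
$$|TED-T'E'D'|\preceq K\delta\tau_k(TW+T'W').$$

Summing the three cases proves (10). Replacing $D$ and $D'$ by 1 in cases 2 and 3 proves (9).

At level $m$, consider a pair with $T=1$. The side $I_e$ contains $x_1$, and $J_f$ contains $w_2$. If either box is not proper, their discrete data therefore differ, and $|D|\preceq K\tau_mW$.

If both are proper, Theorem 3.6 shows that the coordinates $\alpha^*,\beta^*$ of $e^*,f^*$ are values of $\gamma_x,\gamma_y$. They are nonnegative, so $D(e^*,f^*)\succeq0$. Formula (6) then gives $D\succeq-K\tau_mW$. In either situation, multiply by $E$ and sum. ∎

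**Theorem 4.6.** *The inequalities $0\preceq R_k\preceq K$, $\ R_k\theta_k\preceq K\delta R_k$ and*
$$\sum_k\tau_kW_k\preceq K\sum_k\tau_kR_k$$
*hold and are light.*

*Proof.* The first follows from the lengths of the lists and of the names.

For the second, multiply a term $(T_0H)(e,f)$ by a term $(TE)(\tilde e,\tilde f)$. If the pairs coincide, use $HE\preceq\delta H$. Otherwise, split the region where both tests pass into blocks by fixing the marked positions and the digits there. By Theorem 3.5, on each block a fixed digit distinguishes $\tilde e$ from $\tilde f$. Hence $E(\tilde e,\tilde f)\preceq\delta$ on that block. Summation gives the claim.

For the third, use $T(e,f)H(e^\uparrow,f^\uparrow)\preceq R_{\max(k-j,0)}$. Then note that $R_0=0$ and that $2^j\tau_k=\tau_{k-j}$ for $k\ge j$. ∎

**Theorem 4.7.** *Let $p\in\{2,3\}$, and let $P\subset\mathbb R^p$ be a full-dimensional polytope with $n$ vertices having $B$-bit rational coordinates.*

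*(A) The polytope $P$ has a semidefinite lift of order $n^{1/4}B^{O(1)}$.*

*(B) If $P$ has a solver with $s$ gates, it has a semidefinite lift of order $(s+B)^{O(1)}$.*

*The same bounds hold for models of the sets $\mathcal K$ of Section 2.*

*Proof.* Fix $K\ge1$ large enough for Theorems 4.5 and 4.6, and at least the length of a name. Take $\nu=\lceil10K^3\rceil$. Put
$$\mathbf R=\sum_{k\le m}\tau_kR_k,\qquad\mathbf W=\sum_{k\le m}\tau_kW_k,\qquad\mathbf Z=\sum_{k<m}\tau_k\sigma_k\succeq0.$$
Summing (10) and adding the bound on $\Phi_m$ gives
$$S\succeq\mathbf Z-3K\delta\mathbf W.\tag{11}$$
Summing (9) gives
$$1\preceq\theta_k+\sum_{l<k}\sigma_l+2K\delta\sum_{l\le k}W_l.$$
Multiply this by $R_k$ and use Theorem 4.6:
$$R_k\preceq K\delta R_k+K\sum_{l<k}\sigma_l+2K^2\delta\sum_{l\le k}W_l.$$
Now multiply by $\tau_k$ and sum over $k$. Since $\sum_{k>l}\tau_k\le\tau_l$ and $\mathbf W\preceq K\mathbf R$,
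$$\mathbf R\preceq K\mathbf Z+5K^3\delta\mathbf R\preceq K\mathbf Z+\tfrac12\mathbf R.$$
Hence $\mathbf W\preceq2K^2\mathbf Z$, and (11) yields
$$S\succeq(1-6K^3\delta)\mathbf Z\succeq0.$$

We have added $t^{O(1)}$ inequalities of order $2^jt^{O(1)}$. Joining the 48 classes of facets gives a factorization of the whole slack matrix with an order of the same form. Result 1 of Section 2 gives the lift, and the reductions of that section give the statements for polygons and for $\mathcal K$. ∎

## 5. Applications

### 5.1. From a Model to a Solver

The next theorem uses the rounding method of Rothvoß [20] and of Briët, Dadush and Pokutta [7]. Its second statement is the lower bound of [7], expressed for Pareto sets.

**Theorem 5.1.** *If a set $\mathcal K$ as in Section 2 has a model of order $r$ with arbitrary real coefficients, then it has a solver with $(r+B)^{O(1)}$ gates. Some bicriteria sets with $n$ extreme points and $B=O(\log n)$ require $r=\Omega((n/\log n)^{1/4})$.*

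*Proof.* Adding slack variables gives a lift of order $r+2p$ of the truncation $P$, which we scale into $[0,1]^p$. Rename this order $r$. Write the facet inequalities as $l_y(z)\ge0$, with largest linear coefficient of absolute value 1. Take a factorization $l_y(x)=\operatorname{tr}(U_xV_y)$ whose factors have norm at most $\sqrt{3r}$.

Among the vectors $(l_y,V_y)$, choose a basis of their span with maximum volume. It has at most $r^2+4$ members. By Cramer's rule, every other vector has coefficients in $[-1,1]$ in this basis.

Round the basis matrices to rational matrices $\tilde V_y$ with $O(\log(r/\varepsilon))$ bits. Do this so that $\operatorname{tr}(UV_y)$ changes by at most $\varepsilon$ whenever $U$ is positive semidefinite of trace at most $2r^2$. Let $\mathcal Q$ consist of the pairs $(z,U)$ with such a matrix $U$, with $\|z\|_\infty\le2$, and with
$$|l_y(z)-\operatorname{tr}(U\tilde V_y)|\le2\varepsilon\quad\text{for all }y\text{ in the basis}.$$

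This set contains every $(x,U_x)$. Adding a small multiple of the identity to $U_x$ shows that it also contains a ball of radius $\varepsilon/r^{O(1)}$. Every point of $\mathcal Q$ satisfies $l_y(z)\ge-3(r^2+4)\varepsilon$ for all facets. Hence $z$ is within $2^{O(B)}r^2\varepsilon$ of $P$.

Given weights, perturb them lexicographically, using $O(B)$ bits, so that one optimal extreme point of $\mathcal K$ is the unique minimizer. Take $\log(1/\varepsilon)$ to be a sufficiently large multiple of $B+\log r$. Weak optimization over $\mathcal Q$ then approximates this point closely enough for continued fractions to recover it. Hard-wiring the rounded data gives the solver.

These data occupy $O(r^4(B+\log r))$ bits and determine $\mathcal K$. The $n$-element subsets of $\{(-i,i^2):1\le i\le2n\}$ give at least $2^n$ different sets $\mathcal K$. The lower bound follows by counting. ∎

Consequently, a family of polygons or three-dimensional polytopes with polynomial bit length has semidefinite lifts of polynomial order exactly when it has solvers of polynomial size. For such families, a superpolynomial lower bound on either quantity is one on the other.

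### 5.2. Discrete Problems with Two Taxes

Give each edge of a graph that has a perfect matching three integer costs. Edmonds' algorithm [21] supplies a solver for perfect matchings. By Theorem 4.7(B), the convexified Pareto set has an exact model of order polynomial in the input length.

The same conclusion holds for a bounded rational diet problem with a fixed number of integer variables, such as numbers of purchased batches, by Lenstra's algorithm [22]. Take cost, nitrogen and phosphorus as the criteria. For every pair of nonnegative tax rates, one semidefinite model then gives the producer's optimal value and the convex hull of the optimal outcomes.

## 6. Conclusion

For two or three criteria, and up to a polynomial factor in the bit length, the worst-case order of an exact semidefinite model is the fourth root of the number of efficient extreme points. For an individual instance, the least order is polynomially equivalent to the circuit size of weighted-sum optimization, once the bit length is added to both quantities.

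We have not removed the dependence on $B$, and we do not claim that the models can be found in polynomial time. These two questions are left for future work.
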